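# The Price of Faithfulness in Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning mechanism should protect each agent's dataset and give each agent a reason to follow the protocol. Under either requirement alone, the error vanishes as local datasets drawn from a common distribution grow. We prove that this fails when both are imposed. Consider $K$ agents with smooth, strongly convex losses in dimension $d\ge2$, and agent-level privacy parameter $\alpha$. Every faithful and private mechanism has excess risk $\Omega(d/(K\alpha)^2)$ on some instance in which *all agents have the same loss*. On such instances, privacy alone allows zero excess risk. The bound covers arbitrary randomization, payments and communication, holds for quadratic losses, and is tight up to logarithmic factors. It also survives a sufficiently small inverse-polynomial violation of faithfulness. We complement it with a private mechanism that avoids this error by allowing a larger inverse-polynomial violation. The proof uses John's ultrahyperbolic equation to show that a faithful mechanism cannot respond to typical agents while discounting atypical ones.

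## I. Introduction

### A. Motivation

Agents with different data prefer different models, and may distort their updates to obtain them. Zhang, Wei and Berry [1] proposed payments that make federated learning *faithful*, meaning that no agent gains by deviating. They asked how to combine faithfulness with differential privacy, and gave an approximate Vickrey–Clarke–Groves (VCG) mechanism whose noise is calibrated to a worst-case gradient bound.

Without strategic agents, worst-case noise is unnecessary. Agents holding $n$ samples from a common distribution have gradients that agree to within about $1/\sqrt n$. The server can clip or discard outlying reports and scale its noise to the remaining spread. The known gains of user-level privacy rest on this observation [2], [3].

Clipping, however, changes an agent's incentives, and VCG payments no longer apply. Other payments might repair it, or an entirely different randomized mechanism might achieve the same accuracy.

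**Question 1.** *Does faithfulness cost accuracy beyond what privacy already costs?*

**Question 2.** *If it does, can a small relaxation of faithfulness remove the cost?*

### B. Our Work

- **A lower bound for all faithful mechanisms.** Every faithful and private mechanism incurs the worst-case privacy error on some instance where all agents agree (Theorem 1). No quantity of local data removes this error. *We know of no earlier separation between private learning and private truthful learning that allows arbitrary payments and randomization.*

- **Tightness.** A noisy VCG mechanism is exactly faithful and matches the bound up to logarithmic factors (Proposition 1).

- **A nearly faithful mechanism that avoids the cost.** We design a private mechanism whose noise scales with the agents' disagreement and whose incentive guarantee holds on every profile (Theorem 2).

The table gives the resulting excess population risks for $n$ samples per agent, with scale factors omitted (Corollary 2).

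| Requirement | Excess risk |
|---|---|
| Faithful | $O\big(\frac1{Kn}\big)$ |
| Private | $\tilde O\big(\frac1{Kn}+\frac{d}{K^2\alpha^2n}\big)$ |
| Faithful and private | $\Omega\big(\frac{d}{K^2\alpha^2}\big)$ and $\tilde O\big(\frac1{Kn}+\frac{d}{K^2\alpha^2}\big)$ |

## II. Literature Review

**Faithful Learning.** Parkes and Shneidman [4] studied faithful distributed implementations of VCG. Approximately faithful payment schemes for federated learning appear in [1] and [5]. *These works analyze particular mechanisms and do not limit what other mechanisms can achieve.*

**Privacy and Truthfulness.** McSherry and Talwar [6] observed that privacy implies approximate truthfulness. Huang and Kannan [7] showed that payments make the exponential mechanism exactly truthful, so the two goals are often compatible at the optimal worst-case error. The negative results of [8], [9] concern agents whose utilities include a cost for lost privacy. *Our agents have no such cost. The conflict comes from the incentive constraints on the model itself.*

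**Lower Bounds for Private Learning.** Worst-case bounds follow from fingerprinting [10], [11], and our last step is an integration by parts of the kind used in score attacks [12]. Closest to our conclusion, Nikolov and Tang [13] proved that *unbiased* private mean estimators cannot exploit easy datasets; see also [14]. *We assume no unbiasedness, and derive a substitute for it from incentives.*

**Structure of Truthful Mechanisms.** Roberts' theorem [15] concerns deterministic mechanisms on unrestricted domains and does not apply here. We start from Rochet's cycle inequalities [16]. Galichon [17] observed that smooth implementable rules for two agents give solutions of John's equation, and a related equation appears in [18]. *We apply that equation to the second moments of a randomized outcome and extract a quantitative bound on each agent's influence.*

## III. System Model and Problem Formulation

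### A. Federated Learning Setup

Fix $0<\mu\le L$ and $D>0$, and put $\kappa=L/\mu$. Let $\mathcal F$ be the set of $\mu$-strongly convex, $L$-smooth functions $F:\mathbb R^d\to\mathbb R$ with $F(0)=0$ and $\|\nabla F(0)\|\le\mu D$. This set is convex, and its members have minimizers of norm at most $D$. Models lie in the ball $\mathcal W$ of radius $2D$, on which all gradients have norm at most $G=3LD$.

Agent $k$ has an empirical loss $F_k\in\mathcal F$ with minimizer $\theta_k$. For a profile $\mathbf F=(F_1,\dots,F_K)$, write
$$\bar F=\frac1K\sum_kF_k,\qquad w^o=\arg\min\bar F .$$
A profile is *unanimous* if all its losses are equal. It is *$\zeta$-homogeneous* if $\|\theta_j-\theta_k\|\le\zeta$ for all $j,k$. Two profiles are *neighbors* if they differ in at most one agent.

### B. Mechanism Design

A mechanism measurably maps reported losses to a random model $w\in\mathcal W$ and integrable payments $P_1,\dots,P_K$. Its excess risk at $\mathbf F$ is
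$$\mathcal E(\mathbf F)=\mathbb E_{\mathbf F}[\bar F(w)]-\bar F(w^o).$$

**Definition 1 (Faithfulness).** A mechanism is *$\gamma$-faithful* if, for all $\mathbf F$, $k$ and $F_k'\in\mathcal F$,
$$\mathbb E_{\mathbf F}[F_k(w)+P_k]\le\mathbb E_{(F_k',\mathbf F_{-k})}[F_k(w)+P_k]+\gamma .$$
It is *faithful* if this holds with $\gamma=0$.

In an iterative protocol, an agent can always deviate by running the protocol with a different loss. Our lower bound therefore applies to every protocol in which obedience is an ex post Nash equilibrium.

**Definition 2 (Agent-Level Privacy).** A mechanism is *$(\alpha,\beta)$-private* if, for all neighbors $\mathbf F,\mathbf F'$ and measurable sets $S$,
$$\Pr\nolimits_{\mathbf F}[w\in S]\le e^\alpha\Pr\nolimits_{\mathbf F'}[w\in S]+\beta .$$

Only the model is required to be private, which strengthens the lower bound.

Throughout, $0<\alpha\le1$ and
$$\rho=\frac{\sqrt d}{K\alpha}.$$
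Unless stated otherwise, $c$ and $C$ denote sufficiently small and sufficiently large positive constants that depend only on $\kappa$.

## IV. Accuracy Loss due to Faithfulness

### A. How Accurate Can a Faithful and Private Mechanism Be?

**Theorem 1 (Proof in Appendix A).** *Let $d\ge2$, $L>\mu$ and $K\alpha\ge\sqrt d$. Suppose that*
$$\beta\le cK^{-2},\qquad \gamma\le c\mu D^2K^{-23}.$$
*Then every $\gamma$-faithful, $(\alpha,\beta)$-private mechanism has a unanimous profile $\mathbf F$ with*
$$\mathcal E(\mathbf F)\ge c\,\mu D^2\,\frac{d}{K^2\alpha^2}.$$
*This remains true if all true and reported losses are restricted to be quadratic.*

The main case is $\gamma=0$, and we have not optimized the exponent $23$. No budget balance, participation, anonymity or continuity condition is assumed.

The same proof covers the sample-level privacy used in [1].

**Corollary 1 (Proof in Appendix A).** *Let $d$, $L$, $K$ and $\alpha$ be as in Theorem 1. Suppose that each $F_k$ is an average of $n$ sample losses in $\mathcal F$, and that privacy is required only when one sample is replaced. If $\beta\le c(Kn)^{-2}$, then every faithful and private mechanism has excess risk at least $c\mu D^2\rho^2/n^2$ on some instance in which all $Kn$ samples coincide.*

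### B. Why Can the Server Not Clip?

For intuition, take a smooth faithful mechanism that commutes with translations. Let all agents have isotropic quadratic losses centered at $z$, except for one agent centered at $z+b$. Let $a$ be the mean output.

Because agents can also misreport their curvature, faithfulness constrains the second moments of the output. These constraints give
$$\frac{\partial a}{\partial b}=\frac{\operatorname{div}_b a}{d}\,I .$$
For $d\ge2$, a map whose Jacobian is everywhere a multiple of the identity is affine. An agent thus has the same influence per unit of distance whether it is near the others or far from them.

Accuracy requires some agent to have influence about $1/K$ nearby. That agent can then move the mean by about $D/K$ in any direction, and privacy forces noise of norm about $\rho D$. Appendix A removes the smoothness and translation assumptions.

### C. Which Assumptions Are Needed?

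**Remark 1.** Some bound on $\beta$ is necessary. Outputting the minimizer of a uniformly random agent is faithful, $(0,1/K)$-private and exact on unanimous profiles.

**Remark 2.** The condition $L>\mu$ is also necessary. Let $L=\mu$ and $d=2$. In each coordinate, run $m$ rounds of bisection on $[-D,D]$. Move right when the number of minimizers to the right of the midpoint, plus Laplace noise of scale $2m/\alpha$, exceeds $K/2$. This is $(\alpha,0)$-private.

With the noise fixed at every node of the search tree, each output coordinate is nondecreasing in the same coordinate of $\theta_k$ and does not depend on the other. Faithful payments therefore exist [16]. On unanimous profiles, the excess risk is $O\big(\mu D^2(4^{-m}+me^{-\alpha K/(4m)})\big)$. For $m\approx\sqrt{\alpha K}$, this decays faster than every power of $\alpha K$.

## V. Private Mechanisms

In this section, $0<\beta\le1/3$ and $\bar\rho:=\rho\log(1/\beta)\le c$.

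We use a standard fact. For every dimension $p$ and every $\Delta\ge0$, there is a symmetric random vector $Z\in\mathbb R^p$ with
$$\|Z\|\le C_0\,\Delta\sqrt p\,\log(1/\beta)/\alpha \tag{1}$$
such that $x+Z$ and $x'+Z$ satisfy the privacy inequality with parameters $(\alpha/2,\beta/2)$ whenever $\|x-x'\|\le\Delta$. Here $C_0$ is an absolute constant. To obtain $Z$, take the Gaussian mechanism [19] with parameters $(\alpha/2,\beta/4)$ and replace the noise by zero when its norm exceeds its $(1-\beta/16)$-quantile. We call $Z$ *noise for sensitivity $\Delta$*.

### A. An Exactly Faithful Mechanism

Let $Z_0\in\mathbb R^d$ be noise for sensitivity $2G/(\mu K)$, and put $\tilde F_k(w)=\mathbb E F_k(w+Z_0)$. The server computes $\hat w=\arg\min\sum_k\tilde F_k$, releases $\hat w+Z_0$, and charges
$$P_k=\sum_{j\ne k}\tilde F_j(\hat w)-\min_w\sum_{j\ne k}\tilde F_j(w).$$
This is the standard maximal-in-distributional-range construction [20]. We include it to show that Theorem 1 is tight.

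**Proposition 1 (Proof in Appendix B).** *This mechanism is faithful and $(\alpha,\beta)$-private, its payments are nonnegative, and $\mathcal E(\mathbf F)\le C\mu D^2\bar\rho^2$ on every profile.*

### B. A Gated Mechanism

To use less noise, we combine outlier weights in the style of FriendlyCore [21], [3] with a private test in the style of propose-test-release [22]. Our test compares the *total losses* of two candidate models. This choice lets payments absorb almost all of an agent's interest in the result of the test.

Fix $\zeta\in[0,D]$ and a sufficiently large constant $C_2=C_2(\kappa)$. Put
$$h=C_2\mu(\zeta D+\bar\rho^2D^2),\qquad \Delta_1=\frac{64\kappa^2\zeta}{K},\qquad \Delta_2=\frac{h\alpha}{4C_0\log(1/\beta)}.$$
Let $Z_1\in\mathbb R^d$ and $V\in\mathbb R$ be noise for sensitivities $\Delta_1$ and $\Delta_2$. Let $U$ be uniform on $[0,h/2]$. All noise variables are independent. By (1), the threshold $T=5h/4+U+V$ lies in $[h,2h]$, and its density is at most $2/h$.

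**Algorithm 1 (Gated Mechanism).**

1. Compute the weights and their mean,
$$p_k=\Big(\tfrac2K\,\#\{j:\|\theta_j-\theta_k\|\le\zeta\}-1\Big)_+,\qquad \bar p=\frac1K\sum_kp_k .$$
2. If $\bar p=0$, set $X=\infty$. Otherwise set
$$w_1=\arg\min\sum_kp_kF_k,\qquad X=\bar F(w_1)-\bar F(w^o)+4h(1-\bar p).$$
3. If $X\le T$, choose branch $1$ and release $w_1+Z_1$. Otherwise choose branch $0$ and release $w^o+Z_0$.
4. For each $k$, compute $w_1^*$ and $\bar p^*$ as above with $F_k$ replaced by $F_{k+1}$ (indices modulo $K$). Put
$$\pi_0=\sum_{j\ne k}F_j(w^o)+KT,\qquad \pi_1=\sum_{j\ne k}F_j(w_1^*)+4Kh(1-\bar p^*),$$
with $\pi_1=\infty$ if $\bar p^*=0$. In branch $i$, charge
$$P_k=\pi_i-\min\Big\{\pi_1,\;KT+\min_w\sum_{j\ne k}F_j(w)\Big\}.$$

**Theorem 2 (Proof in Appendix C).** *Algorithm 1 is $(\alpha,\beta)$-private, has nonnegative payments, and is $\gamma$-faithful with*
$$\gamma\le\frac{C\mu(\zeta D+\bar\rho^2D^2)}{K}.$$
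*Its excess risk is at most $C\mu\zeta^2\bar\rho^2$ on $\zeta$-homogeneous profiles, and at most $Ch$ on all profiles.*

In both mechanisms, the expected payments are bounded functions of the reports. If payments must also be private, the server can charge their expectations plus mean-zero noise, much as in [1]. This uses additional privacy budget and leaves incentives unchanged.

### C. Tradeoffs between Faithfulness, Privacy and Accuracy

Taking $\zeta=0$ in Theorem 2 gives *zero* excess risk on all unanimous profiles, with
$$\gamma=\tilde O\Big(\frac{\mu D^2d}{\alpha^2K^3}\Big).$$
By Theorem 1, the same accuracy is impossible once $\gamma\le c\mu D^2K^{-23}$. The violation of faithfulness needed to benefit from agreement is therefore inverse-polynomial in $K$.

Now let every agent average $n$ independent sample losses drawn from one unknown distribution on $\mathcal F$. We measure expected excess population risk, in the worst case over that distribution. Faithfulness and agent-level privacy are still required on all profiles.

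**Corollary 2 (Proof in Appendix D).** *Let $d\ge2$, $L>\mu$, $0<\beta\le cK^{-2}$ and $\bar\rho\le c$.*

1. *For every $n$, the optimal excess population risk of faithful private mechanisms lies between*
$$c\mu D^2\rho^2\quad\text{and}\quad C\mu D^2\Big(\frac1{Kn}+\bar\rho^2\Big).$$
2. *For $n\ge C\log K$, there is a private, $\gamma$-faithful mechanism with $\gamma=\tilde O\big(\mu D^2(n^{-1/2}+\rho^2)/K\big)$ and excess population risk at most*
$$C\mu D^2\Big(\frac1{Kn}+\frac{\bar\rho^2\log(Kn)}{n}\Big).$$

In particular, for a fixed number of agents, faithful private learning cannot be uniformly consistent as $n\to\infty$.

## VI. Conclusions

Faithfulness has a statistical price under privacy. It forces worst-case privacy error even on instances where the agents agree, and neither payments nor randomization avoid this. An inverse-polynomial relaxation of faithfulness restores the benefit of large local datasets.

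Two gaps remain. Our bounds for exact faithfulness differ by a factor of $\log^2(1/\beta)$. For fixed $d$ and $\alpha$, we locate the critical value of $\gamma$ only between $K^{-23}$ and $\tilde O(K^{-3})$. We also make no claim about the communication cost of Algorithm 1 or about voluntary participation in it.

## Appendix

### A. Proof of Theorem 1 and Corollary 1

We first state a normalized result. Fix $0<\eta\le\frac12$ and $W\ge2$. A type is a pair $\tau=(H,x)$ with $H$ symmetric, and its loss is
$$\tfrac12w^\top Hw-\langle x,w\rangle=\langle\tau,\Phi(w)\rangle,\qquad \Phi(w)=\big(\tfrac12ww^\top,\,-w\big).$$
Matrices carry the Frobenius inner product, so $\|\Phi(w)\|\le W^2$ when $\|w\|\le W$. Let
$$\mathcal Q=\{(H,x):\|H-I\|_{\rm op}\le\eta,\ \|x\|\le3\}.$$

**Proposition 2.** *Let $d\ge2$ and $\rho\le1$. Consider a $\gamma$-faithful mechanism on $\mathcal Q^K$ with $\|w\|\le W$. Suppose it satisfies the $(\alpha,\beta)$ privacy inequality whenever one $x_k$ changes by a vector of norm at most $1$. There is $c=c(\eta)>0$ such that, if*
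$$\beta\le c(KW)^{-2},\qquad\gamma\le cK^{-23}W^{-12},$$
*then for some $\|z\|\le1$ the unanimous report $((1-\eta)I,(1-\eta)z)$ gives $\mathbb E\|w-z\|^2\ge c\rho^2$.*

**Deduction of Theorem 1 and Corollary 1.** Take $n=1$ for the theorem. Put
$$\nu=\frac{\mu+L}2,\qquad \eta=\min\Big\{\frac12,\frac{L-\mu}{L+\mu}\Big\},\qquad \ell=\frac D{4\kappa n}.$$
Identify $\tau$ with the loss $\nu\ell^2\langle\tau,\Phi(w/\ell)\rangle$. This loss lies in $\mathcal F$ whenever $\|H-I\|_{\rm op}\le\eta$ and $\|x\|\le4n$.

Starting from $n$ copies of $(H,x)\in\mathcal Q$, we can change the average from $x$ to $x+b$, where $\|b\|\le1$, by replacing one sample with $(H,x+nb)$. Hence Proposition 2 applies to the output $w/\ell$, with $W=8\kappa n$ and slack $\gamma/(\nu\ell^2)$. It gives excess risk at least $\nu\ell^2c\rho^2/4$. ∎

We now prove Proposition 2. In this proof, $C$ and the constants in $O(\cdot)$ are absolute. Let $C_1\ge1$ be the absolute constant of Lemma 2 below, and put
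$$c_1=\frac{\eta}{10^4C_1},\qquad r=c_1\rho,\qquad \sigma=\frac{\eta r^2}{64KdW^2},\qquad \omega=W\gamma^{1/2}\sigma^{-5/2}.$$
We have $\sqrt d\le K$ and $\sigma\ge\eta c_1^2/(64K^3W^2)$. A small enough $c\le c_1^2$ therefore gives $\omega\le c_1^2K^{-4}$ and
$$\gamma\le\sigma W^2,\qquad \beta dW^2\le\alpha r^2,\qquad Kd\,\omega\le\frac{\alpha r^2}{\sqrt d}. \tag{2}$$
Suppose, for a contradiction, that
$$\mathbb E\|w-z\|^2\le r^2\quad\text{at the stated unanimous report, for every }\|z\|\le1. \tag{3}$$

#### 1) John's equation for the moments

Let $u^{(0)}=\mathbb E\Phi(w)$, as a function of the reports. Fix all agents but one, and take a cycle of types $\tau^0,\dots,\tau^N=\tau^0$ for that agent. Summing the constraints that type $\tau^{i+1}$ gains at most $\gamma$ by reporting $\tau^i$ gives
$$\sum_{i=0}^{N-1}\langle\tau^{i+1}-\tau^i,\,u^{(0)}(\tau^i)\rangle\ge-N\gamma. \tag{4}$$
For a cycle of two losses $F,F'$, this reads
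$$\mathbb E_{F'}[(F'-F)(w)]\le\mathbb E_F[(F'-F)(w)]+2\gamma. \tag{5}$$

Use the standard orthonormal coordinates on the type space, which has dimension $d(d+3)/2$. To every coordinate of every report, add three independent perturbations supported in $[-\sigma,\sigma]$. The second is uniform. The first and third have a fixed smooth density rescaled to this interval. The total perturbation $\xi_k$ of agent $k$ satisfies $\|\xi_k\|\le4\sigma d\le\eta/64$.

The resulting *smoothed mechanism* is defined for reports with $\|H-I\|_{\rm op}<3\eta/4$ and $\|x\|<5/2$. It inherits (4), (5) and privacy by averaging. Its moment map $u=\mathbb E\Phi(w)$ is smooth. Write $\partial_{k,i}$ for differentiation in coordinate $i$ of agent $k$'s report.

**Lemma 1.** *For all agents $k,k'$ and coordinates $i,j,l$,*
$$|\partial_{k,i}\partial_{k',j}u_l-\partial_{k,j}\partial_{k',i}u_l|\le C\omega .$$

*Proof.* Let $u^{(1)}$ and $u^{(2)}$ be the moment maps after one and two perturbations. The components of $u^{(1)}$ have first derivatives bounded by $CW^2/\sigma$.

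Take a square of side $2\sigma$ in coordinates $i,j$ of agent $k$, and divide each side into $N$ equal pieces. Applying (4) to $u^{(1)}$ in both orientations gives
$$\Big|\oint\langle u^{(1)},d\tau_k\rangle\Big|\le4N\gamma+\frac{C\sigma W^2}{N}.$$
Choose $N=\lceil W\sqrt{\sigma/\gamma}\,\rceil$, or let $N\to\infty$ if $\gamma=0$. By (2), the integral is at most $CW\sqrt{\sigma\gamma}$ in absolute value.

The uniform perturbation averages over such squares, so Green's theorem gives
$$|\partial_{k,i}u^{(2)}_j-\partial_{k,j}u^{(2)}_i|\le CW\gamma^{1/2}\sigma^{-3/2}.$$
After the third perturbation, every first derivative of $\partial_{k,i}u_j-\partial_{k,j}u_i$ is therefore $O(\omega)$.

Put $\Theta(i,j,l)=\partial_{k,i}\partial_{k',j}u_l$. Using this bound for agents $k$, $k'$ and $k$ in turn, consecutive terms in the list
$$\Theta(i,j,l),\quad\Theta(l,j,i),\quad\Theta(l,i,j),\quad\Theta(j,i,l)$$
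differ by $O(\omega)$. ∎

Expectations below refer to the smoothed mechanism unless stated otherwise.

#### 2) The influence of one agent

For $s\in[0,2]$, define the $C^1$ weight
$$\psi_s(z)=\Lambda^{-1}\Big(1-\frac s{2d}-\|z\|^2\Big)_+^d,$$
where $\Lambda$ is chosen so that $\int\psi_0=1$. Then
$$\int\psi_s=\Big(1-\frac s{2d}\Big)^{3d/2}\in\Big[\frac18,1\Big],\qquad \|\nabla\psi_{s'}\|\le\frac{4d}{s'-s}\,(\psi_s-\psi_{s'})\quad(s<s'). \tag{6}$$
For the gradient bound, let $\chi=1-s'/(2d)-\|z\|^2>0$. Then $\Lambda\|\nabla\psi_{s'}\|\le2d\chi^{d-1}$, while convexity gives $\Lambda(\psi_s-\psi_{s'})\ge(s'-s)\chi^{d-1}/2$.

Fix an agent $k$ and a center $\|z\|\le1$. Each other agent $k'$ reports $(\lambda_{k'}I,\lambda_{k'}z+b_{k'})$. Here $\lambda_{k'}\in\{1-\eta/2,1\}$ is fixed, and the offsets $b_{k'}$ are random vectors of norm at most $1$ with a fixed joint law. Agent $k$ reports $(I,z+b)$. Write $g=w-z$.

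Let $\psi$ be one of the weights $\psi_s$, and let $v$ be an independent uniform unit vector. For $0<t\le1$, define
$$M(t)=\int\psi(z)\,\mathbb E\big[\langle v,g\rangle\,\big|\,z,\ b=tv\big]\,dz,\qquad f(z)=r^2+\mathbb E\big[\|g\|^2\,\big|\,z,\ b=0\big].$$
Thus $M(t)$ measures how far an offset of length $t$ pulls the model in its own direction.

**Lemma 2.** *For $0<t\le r$,*
$$|M(t)|\le\frac{C_1}{K\rho}\int\Big(\psi+\frac{\|\nabla\psi\|}{d}\Big)f\,dz .$$

*Proof.* We first derive a differential equation that relates $M(t)$ to $M(1)$. We then bound its terms using privacy.

Let $a(z,b)=\mathbb Ew$, $S(z,b)=\mathbb Eww^\top$ and $Q(z,b)=\mathbb Egg^\top$. In this proof, $\partial_j$ and $\operatorname{div}$ act on $b$. Put
$$J_{ij}=\partial_{z_i}\partial_j-\partial_{z_j}\partial_i .$$
A derivative in $z_i$ is a sum of $K$ derivatives in the reports, with coefficients at most $1$. Lemma 1 therefore shows that every entry of $J_{ij}a$ and $J_{ij}S$ is $O(K\omega)$.

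We have $Q_{il}=S_{il}-z_ia_l-z_la_i+z_iz_l$ and
$$J_{ij}(z_pa_l)=z_pJ_{ij}a_l+\delta_{ip}\partial_ja_l-\delta_{jp}\partial_ia_l .$$
Summing over $i$ gives
$$\sum_iJ_{ij}Q_{il}=\delta_{jl}\operatorname{div}a-d\,\partial_ja_l+O(Kd\omega).$$
Put $y=-\nabla\psi(z)$ and $m(b)=\int\psi\,\mathbb Eg\,dz$. Multiplying by $\psi$ and integrating by parts in $z$ yields
$$d\,\partial_jm_l-\delta_{jl}\operatorname{div}m=-\partial_j\!\int\!\mathbb E[\langle y,g\rangle g_l]\,dz+\sum_i\partial_i\!\int\!\mathbb E[y_jg_ig_l]\,dz+O(Kd\omega). \tag{7}$$

With expectations taken at $b=tv$ and over $v$, define
$$A_1(t)=\int\mathbb E[\langle y,g\rangle\langle v,g\rangle]\,dz,\qquad A_2(t)=\int\mathbb E[\langle y,v\rangle\|g\|^2]\,dz,$$
$$A_3(t)=\int\mathbb E[\langle y,v\rangle\langle v,g\rangle^2]\,dz .$$
Evaluate (7) at $b=tv$, multiply by $v_jv_l$, sum over $j,l$, and average over $v$. We use the following consequence of the divergence theorem. If a smooth vector field has mean radial component $R(t)$ on the sphere of radius $t$, then its divergence has mean $R'+(d-1)R/t$ on that sphere.

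- The left side becomes $dM'-\big(M'+(d-1)M/t\big)=(d-1)(M'-M/t)$.
- The first term on the right becomes $-A_1'$.
- For the second term, regard $v$ as $b/\|b\|$, so that $\partial_iv_j=(\delta_{ij}-v_iv_j)/t$. The field $\int\mathbb E[\langle y,v\rangle\langle v,g\rangle g\mid z,b]\,dz$ has mean radial component $A_3$. In its divergence, the derivatives that fall on $v_jv_l$ contribute $(A_1+A_2-2A_3)/t$ on average. The second term thus becomes
$$A_3'+\frac{(d-1)A_3}{t}-\frac{A_1+A_2-2A_3}{t}.$$
- The error becomes $O(Kd^2\omega)$, because $\sum_{j,l}|v_jv_l|\le d$.

With $Y=(d-1)M+A_1-A_3$, these combine to
$$\Big(\frac Yt\Big)'=\frac{(d+2)A_3-2A_1-A_2}{t^2}+\frac{O(Kd^2\omega)}{t}.$$
Integrate from $t$ to $1$, using $t\int_t^1s^{-2}ds\le1$ and $t\int_t^1s^{-1}ds\le1$. Since $d\ge2$,
$$|M(t)|\le t|M(1)|+\frac Cd\sup_{(0,1]}\big(|A_1|+|A_2|+d|A_3|\big)+CKd\omega. \tag{8}$$

Now fix $z$ and $v$. Privacy, applied to the positive and negative parts of a bounded function $\varphi$ of the output, gives
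$$|\mathbb E_{b=tv}\varphi-\mathbb E_{b=0}\varphi|\le2\alpha\,\mathbb E_{b=0}|\varphi|+2\beta\sup|\varphi|. \tag{9}$$
At $b=0$, the output is independent of $v$. The integrands defining $M,A_1,A_2,A_3$ are odd in $v$, so their means at $b=0$ vanish.

Also $\|g\|\le2W$, and for fixed $x$,
$$\mathbb E\langle v,x\rangle^2=\frac{\|x\|^2}{d},\qquad \mathbb E\langle v,x\rangle^4\le\frac{3\|x\|^4}{d^2}.$$
Average (9) over $v$, and apply Cauchy–Schwarz and (2). For every $t\in(0,1]$,
$$|A_1|+|A_2|+d|A_3|\le C\int\|\nabla\psi\|\Big(\frac{\alpha}{\sqrt d}\,\mathbb E_{b=0}\|g\|^2+\beta\sqrt d\,W^2\Big)dz\le\frac{C\alpha}{\sqrt d}\int\|\nabla\psi\|f\,dz .$$
In the same way,
$$r|M(1)|\le C\int\psi\Big(\frac{\alpha r}{\sqrt d}\,\mathbb E_{b=0}\|g\|+\beta Wr\Big)dz\le\frac{C\alpha}{\sqrt d}\int\psi f\,dz .$$
Finally, (2) and (6) give $Kd\omega\le8(\alpha/\sqrt d)\int\psi f$. Substitute these three bounds into (8), and use $\alpha/\sqrt d=1/(K\rho)$. ∎

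This proof used only (2) and $r\le1$, so $C_1$ does not depend on the choice of $c_1$.

#### 3) Small disagreement preserves accuracy

Let $b_1,\dots,b_K$ be independent with the radial density
$$q(b)=\frac{\psi_2(b/r)}{r^d\int\psi_2}.$$
Then $\|b_k\|\le r$, and (6) gives $\int\|\nabla q\|\le16d/r$.

At *stage $j$*, each agent $k\le j$ reports $(I,z+b_k)$, and the others report $((1-\eta/2)I,(1-\eta/2)z)$. Put
$$f_j(z)=r^2+\mathbb E_{\text{stage }j}\big[\|g\|^2\,\big|\,z\big],\qquad \mathcal I_j=\int\psi_{j/K}\,f_j\,dz .$$

**Lemma 3.** *$\mathcal I_K\le5r^2$.*

*Proof.* We first bound $f_0$. Fix the perturbations $\xi_k$ and work with the original mechanism. Starting from the profile in (3), move the agents one at a time to their perturbed stage-$0$ reports. Up to a constant, each move adds $\frac\eta4\|g\|^2+\langle\xi_k,\Phi(w)\rangle$ to one loss.

By (5), each move increases $\mathbb E\|g\|^2$ by at most $\frac8\eta(\gamma+4\sigma dW^2)$. By (2) and the choice of $\sigma$, this is at most $r^2/K$. Hence $f_0\le3r^2$.

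Passing from stage $j-1$ to stage $j$ adds $\frac\eta4\|g\|^2-\langle b_j,g\rangle$ to agent $j$'s loss, again up to a constant. At stage $j-1$, the output is independent of the mean-zero vector $b_j$. So (5) gives
$$f_j\le f_{j-1}+\frac4\eta\,\mathbb E_{\text{stage }j}\big[\langle b_j,g\rangle\,\big|\,z\big]+\frac{8\gamma}\eta. \tag{10}$$
The same argument with $b_j=0$ shows that the function $f$ of Lemma 2, for agent $j$ at stage $j$, satisfies $f\le f_{j-1}+8\gamma/\eta\le2f_{j-1}$.

Integrate (10) against $\psi=\psi_{j/K}$. The middle term becomes $\frac4\eta\mathbb E[\|b_j\|M(\|b_j\|)]$. By Lemma 2, it is at most
$$\frac{8C_1c_1}{\eta K}\int\Big(\psi+\frac{\|\nabla\psi\|}d\Big)f_{j-1}\le\frac1{4K}\int\Big(\psi+\frac{\|\nabla\psi\|}d\Big)f_{j-1}.$$
By (6), $\|\nabla\psi\|/(4Kd)\le\psi_{(j-1)/K}-\psi_{j/K}$. The shrinking weights therefore absorb the gradient term, and
$$\mathcal I_j\le\Big(1+\frac1{4K}\Big)\mathcal I_{j-1}+\frac{8\gamma}\eta .$$
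Since $8K\gamma/\eta\le r^2/2$, we obtain $\mathcal I_K\le e^{1/4}(3r^2+r^2/2)\le5r^2$. ∎

#### 4) Accuracy requires influence

At stage $K$, the mean output depends only on $z+b_1,\dots,z+b_K$. Hence $\Gamma=\mathbb E[g\mid z,b_1,\dots,b_K]$ satisfies
$$d+\operatorname{div}_z\Gamma=\sum_k\operatorname{div}_{b_k}\Gamma .$$
Integrate by parts against $\psi_2(z)\prod_kq(b_k)$. Since $q$ is radial and nonincreasing,
$$d\int\psi_2-\int\big\langle\nabla\psi_2,\mathbb E[g\mid z]\big\rangle\,dz=\sum_k\int\|\nabla q(b)\|\,M_k(\|b\|)\,db. \tag{11}$$
Here $M_k$ is the influence of agent $k$ at stage $K$, with weight $\psi_2$.

By (6), $\psi_2+\|\nabla\psi_2\|/d\le4\psi_1$. Cauchy–Schwarz and Lemma 3 show that the left side of (11) is at least
$$\frac d8-4d\sqrt5\,r\ge\frac d{16}.$$

For agent $k$, privacy and (2) bound the function $f$ of Lemma 2:
$$f\le r^2+e^\alpha(f_K-r^2)+4\beta W^2\le3f_K .$$
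Lemmas 2 and 3 then show that the right side of (11) is at most
$$K\cdot\frac{16d}r\cdot\frac{C_1}{K\rho}\cdot12\,\mathcal I_K\le960\,C_1c_1d<\frac d{16}.$$
This contradicts (3) and proves Proposition 2. ∎

### B. Proof of Proposition 1

Let $Z$ be symmetric with $\|Z\|\le s$. For $F\in\mathcal F$, the function $\tilde F=\mathbb EF(\cdot+Z)$ is $\mu$-strongly convex, and smoothness gives
$$0\le\tilde F-F\le Ls^2/2,\qquad\|\nabla\tilde F-\nabla F\|\le Ls. \tag{12}$$
For $Z_0$, (1) allows $s=C\bar\rho D$. Thus $\|\hat w-w^o\|\le\kappa s$, and $\hat w+Z_0\in\mathcal W$ because $\bar\rho\le c$.

Changing one report changes the gradient of $\sum_k\tilde F_k$ at $\hat w$ by at most $2G$. It therefore moves $\hat w$ by at most $2G/(\mu K)$, which proves privacy.

Agent $k$'s expected loss plus payment equals $\sum_j\tilde F_j(\hat w)$, evaluated with its true loss, minus a term independent of its report. Truthful reporting minimizes this quantity. The payments are nonnegative by definition.

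Finally, the choice of $\hat w$ and (12) give
$$\mathbb E\bar F(\hat w+Z_0)\le\mathbb E\bar F(w^o+Z_0)\le\bar F(w^o)+Ls^2/2 .$$
∎

### C. Proof of Theorem 2

Since $\bar\rho\le c$, we have $K\ge12$, $\|Z_0\|\le C\bar\rho D\le D$ and $\|Z_1\|\le C\bar\rho\zeta\le D$. The output therefore lies in $\mathcal W$.

Replacing agent $k$ changes every other weight by at most $2/K$. Hence any two neighbors satisfy
$$|\bar p-\bar p'|\le3/K. \tag{13}$$

**Lemma 4.** *If $\mathbf F,\mathbf F'$ are neighbors and $X\le2h$, then $\bar p'\ge1/4$, $\|w_1-w_1'\|\le\Delta_1$ and $|X-X'|\le\Delta_2$.*

*Proof.* The hypothesis gives $\bar p\ge1/2$, so (13) gives $\bar p'\ge1/4$. Some unchanged agent $j$ has $p_j\ge(K/2-1)/(K-1)>2/K$, and thus has positive weight in both profiles.

An agent of positive weight has more than half of the minimizers within distance $\zeta$ of its own. Any two such agents in one profile therefore have minimizers within $2\zeta$ of each other. It follows that every loss of positive weight, in either profile, has its minimizer within $2\zeta$ of $\theta_j$.

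Consequently $\|w_1-\theta_j\|\le2\kappa\zeta$, and each such loss has gradient of norm at most $4\kappa L\zeta$ at $w_1$. The weights of the unchanged agents vary by at most $2$ in total, and the changed agent contributes two further terms. Therefore
$$\Big\|\sum_ip_i'\nabla F_i'(w_1)\Big\|\le16\kappa L\zeta .$$
Since $\sum_ip_i'F_i'$ is $\mu K/4$-strongly convex, $\|w_1-w_1'\|\le\Delta_1$.

Next, $X\le2h$ implies $\|w_1-w^o\|\le2\sqrt{h/\mu}$. Write
$$\begin{aligned}X'-X={}&[\bar F'(w_1')-\bar F'(w_1)]+[(\bar F'-\bar F)(w_1)-(\bar F'-\bar F)(w^o)]\\&+[\bar F'(w^o)-\min\bar F']+4h(\bar p-\bar p').\end{aligned}$$
Bounding the four terms in order, and using $K\bar\rho\ge1$, gives
$$|X'-X|\le G\Delta_1+\frac{4G}K\sqrt{\frac h\mu}+\frac{2G^2}{\mu K^2}+\frac{12h}K\le C\big(\bar\rho+C_2^{-1/2}\big)\frac h{K\bar\rho},$$
where $C$ does not depend on $C_2\ge1$. Since $1/(K\bar\rho)\le\alpha/\log(1/\beta)$, this is at most $\Delta_2$ for large $C_2$ and small $c$. ∎

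**Privacy.** Consider two neighbors. If both scores exceed $2h$, both profiles use branch $0$. Otherwise Lemma 4 applies, and $V$ makes the choice of branch $(\alpha/2,\beta/2)$-private for this pair. Given the branch, the two centers differ by at most the sensitivity of that branch's noise. Composition [19] proves privacy.

**Accuracy.** On a $\zeta$-homogeneous profile, all weights equal $1$. Thus $w_1=w^o$ and $X=0$, and (12) gives excess risk at most $C\mu\bar\rho^2\zeta^2$. On any profile, the selected center has excess risk at most $2h$, and the noise adds at most $Ch$.

**Payments.** Whenever branch $1$ is chosen, Lemma 4 shows that $\pi_1$ is finite. The payments are nonnegative by construction.

**Faithfulness.** Fix agent $k$, its true loss $F_k$ and the other reports. We may ignore the term subtracted in $P_k$, because it does not depend on agent $k$'s report. Call what remains of its expected loss plus payment, conditional on $T$, its *cost*. Put
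$$v_0=\min_w\Big\{\mathbb EF_k(w+Z_0)+\sum_{j\ne k}F_j(w)\Big\}.$$
Any report that leads to branch $0$ costs at least $v_0+KT$.

By (12), the objective defining $v_0$ has gradient of norm at most $CL\bar\rho D$ at the truthful $w^o$. This objective is $\mu K$-strongly convex. So in branch $0$, the truthful report costs at most $v_0+KT+Ch/K$. If no report gives $X\le2h$, the proof is complete.

Otherwise, Lemma 4 shows that $w_1$ is defined for every report of agent $k$, and lies within $2\Delta_1$ of $w_1^*$. Put
$$v_1=\mathbb EF_k(w_1^*+Z_1)+\pi_1 .$$
Any report that leads to branch $1$ has cost within $2G\Delta_1\le Ch/K$ of $v_1$. Moreover, (12), (13) and the bound $2KG\Delta_1\le Ch$ show that the truthful score satisfies
$$|v_1-v_0-KX|\le Ch .$$

The truthful report thus selects the smaller of $v_1$ and $v_0+KT$, unless $KT$ lies between $KX$ and $v_1-v_0$. Because $T$ has density at most $2/h$, this event has probability at most $C/K$. On this event, the two values differ by at most $Ch$.

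The expected truthful cost is therefore at most
$$\mathbb E\min\{v_1,\,v_0+KT\}+Ch/K .$$
Every report has expected cost at least $\mathbb E\min\{v_1,\,v_0+KT\}-Ch/K$. Hence $\gamma\le Ch/K$. ∎

### D. Proof of Corollary 2

For the lower bound, take the data distribution to be a point mass at the loss supplied by Theorem 1. Empirical and population risks then coincide for every $n$.

For the upper bounds, let $\theta$ minimize the population loss. The sample gradients at $\theta$ are independent, have mean zero and have norm at most $G$. Strong convexity gives
$$\mathbb E\|w^o-\theta\|^2\le\frac{G^2}{\mu^2Kn},\qquad\mathbb E\|w-w^o\|^2\le\frac2\mu\,\mathbb E\,\mathcal E(\mathbf F).$$
The excess population risk is at most $\frac L2\mathbb E\|w-\theta\|^2$. Part 1 now follows from Proposition 1.

For part 2, we use the vector Hoeffding inequality [23]. It states that the mean of $n$ independent, mean-zero vectors of norm at most $G$ has norm at least $s$ with probability at most $2e^{-ns^2/(2G^2)}$. Take
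$$s=G\sqrt{\frac{2\log(2K^2n)}{n}},\qquad\zeta=\frac{2s}\mu .$$
For $n\ge C\log K$, we have $\zeta\le D$. Since $\|\theta_k-\theta\|\le\|\nabla F_k(\theta)\|/\mu$, a union bound shows that the profile is $\zeta$-homogeneous except with probability at most $1/(Kn)$. On the exceptional event, $\mathcal E(\mathbf F)\le C\mu D^2$. Theorem 2 gives both claims. ∎
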